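# Efficient approximation of MIN SET COVER without local search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bourgeois, Escoffier and Paschos showed that, for every fixed integer $q\ge1$, unweighted MIN SET COVER with $m$ sets and $n$ elements can be approximated within ratio $q$ in time $O^*(\alpha^{m+n})$, where $\alpha=\alpha(q)$ is explicit and tends rapidly to 1. Their proof rests on the semi-local optimization theorem of Duh and Fürer. We give a short proof of the same trade-off that uses no outside result. For $q\ge2$, the algorithm is the ordinary greedy algorithm, told by a binary word which of its choices to discard. In that range the same argument also gives a base strictly smaller than $\alpha$.

## 1 Introduction

An instance of MIN SET COVER is a family $\mathcal S$ of $m$ sets whose union is a ground set $C$ of $n\ge1$ elements. The goal is to cover $C$ with as few members of $\mathcal S$ as possible.

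In polynomial time, the greedy algorithm achieves ratio $\mathcal H(p)=1+1/2+\dots+1/p$ when all sets have size at most $p$ ([3, 8, 10]). Duh and Fürer [5] lower this to $\mathcal H(p)-1/2$ by a local search in which each move is evaluated through a maximum matching. Better constants come with still more involved analyses (see [6]). On the side of exact computation, with $d=m+n$, Grandoni [7] gives an $O^*(1.3803^d)$ algorithm, and faster ones are known ([12]).

Between these extremes, Bourgeois, Escoffier and Paschos [1] and Cygan, Kowalik, Pilipczuk and Wykurz [4] trade approximation ratio against exponential running time. The main result of [1], its Proposition 1, is the following trade-off.

**Theorem 1.** *Fix an integer $q\ge1$. Let $p$ be the largest integer with $\mathcal H(p)-1/2\le q$, and let $\alpha>1$ satisfy*
$$\alpha^{q(p+2)}=\alpha^{q(p+1)}+1.\tag{1}$$
*Then a $q$-approximation of* MIN SET COVER *can be computed deterministically in time $O^*(\alpha^d)$ and polynomial space.*

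The algorithm of [1] branches on $q$ sets of maximum union, keeping all of them or none. When no set has more than $p$ uncovered elements, it calls the algorithm of [5]. The analysis of that subroutine is the hardest part of the proof, and it is where the term $-1/2$ comes from. Simply calling the greedy algorithm in its place loses this term and increases $\alpha$. We know of no earlier proof of Theorem 1 that avoids local search. So: *are greedy steps enough?*

For $q\ge2$ they are. The idea is to stop tracking the size of the largest set, and to track instead the *number of uncovered elements per remaining optimal set*. We stop branching after a fixed number of kept blocks, namely the number that the time bound allows. A telescoping product shows that the tracked quantity is then at most $(p+1)/2$, about half the threshold of [1]. Halving the argument of $\mathcal H$ saves about $\ln 2$, which is more than the $1/2$ saved by local search. Local search, matchings, the search for $q$ sets of maximum union and both reduction rules of [1] are then unnecessary. Thus we prove the guarantee of [1] for a different and simpler algorithm.

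Several ingredients are borrowed. Keeping or discarding $q$ sets at once, and charging a kept block to an optimal set inside it, is the idea of [1]. The estimates for greedy steps are classical ([3, 8, 10, 11]). They are used to shrink instances in both [1] and [4], and the latter also discards greedy choices until one is optimal. Completing a guessed partial solution greedily appears in [2, 9]. What we add is the stopping rule and its analysis, inequality (3) below.

Throughout, $q$ is a constant and $O^*(\cdot)$ hides factors polynomial in $d$. Section 2 proves Theorem 1 for $q\ge2$ and then sharpens it. Section 3 gives a direct proof for $q=1$, where the bound is that of [7].

## 2 Approximation with ratio $q\ge2$

### 2.1 Greedy steps

Let $U$ be the set of uncovered elements and $\mathcal A$ the family of available sets. A *greedy step* selects $S\in\mathcal A$ maximizing $|S\cap U|$, with ties broken by index. It then removes $S$ from $\mathcal A$ and the elements of $S$ from $U$. Suppose that $U$ is covered by at most $j$ available sets, where $j\ge1$. Then the selected set satisfies
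$$|S\cap U|\ge\lceil |U|/j\rceil,\tag{2}$$
and after the step $U$ is still covered by at most $j$ available sets.

Let $h(r)=\int_0^r dx/\lceil x\rceil$. This is the piecewise linear interpolation of $\mathcal H$.

**Lemma 1.** *If $U$ is covered by at most $j$ available sets and $|U|\le rj$, then at most $j\,h(r)$ greedy steps cover $U$. Moreover, $h((p+1)/2)\le q$ when $q\ge2$.*

*Proof.* Share the unit cost of each step equally among the elements it newly covers. By (2), the $v$-th last element to be covered pays at most $1/\lceil v/j\rceil$. So the number of steps is at most
$$\sum_{v=1}^{|U|}\frac1{\lceil v/j\rceil}=\int_0^{|U|}\frac{dy}{\lceil y/j\rceil}\le j\,h(r).$$

Next, $h((p+1)/2)$ is the sum of the first $p+1$ terms of
$$\tfrac12+\tfrac12+\tfrac14+\tfrac14+\tfrac16+\tfrac16+\cdots.$$
If $q=2$, then $p=6$ and the sum is $47/24<2$. If $q\ge3$, then $p\ge11$, since $\mathcal H(11)<7/2$. The $i$-th term is at most $1/i$, with slack $1/2$ for $i=1$ and $1/12$ for $i=3$. Hence the sum is at most $\mathcal H(p+1)-\frac12-\frac1{12}\le\mathcal H(p)-\frac12\le q$. ∎

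### 2.2 Guiding the greedy algorithm

Consider the following algorithm `GSC`$(t)$, where $t$ is a positive integer.

- For every binary word of length at most $\lceil m/q\rceil$ with at most $t$ ones, make the following run, abandoning it if $\mathcal A$ ever fails to cover $U$:
  1. set $U:=C$, $\mathcal A:=\mathcal S$ and $\mathcal S':=\emptyset$;
  2. for each letter in turn, perform $q$ greedy steps (fewer if $U$ becomes empty), and call the selected sets a *block*:
     - if the letter is 1, *keep* the block, adding it to $\mathcal S'$;
     - if the letter is 0, *discard* the block: $U$ is restored to its value before the block, but the sets do not return to $\mathcal A$;
  3. complete $\mathcal S'$ to a cover by greedy steps.
- Output a smallest cover found.

**Proposition 1.** *For every fixed integer $q\ge2$ and $t=\lceil n/(q(p+1))\rceil$, Algorithm `GSC`$(t)$ returns a $q$-approximation in time $O^*(\alpha^d)$ and polynomial space.*

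*Proof.* Fix an optimal cover $\mathcal S^*$ and let $k=|\mathcal S^*|$. Build a word along with its run: write 1 if the current block contains a member of $\mathcal S^*$ or empties $U$, and write 0 otherwise. Stop as soon as $U$ is empty or $t$ ones have been written.

No member of $\mathcal S^*$ is ever discarded, so the available members of $\mathcal S^*$ always cover $U$ and the run is not abandoned. The blocks are disjoint and nonempty, and all but the last have exactly $q$ sets. The word therefore has length at most $\lceil m/q\rceil$, and the algorithm tries it. As long as $U\ne\emptyset$, every kept block contains a member of $\mathcal S^*$. Hence:

> (∗) if $i$ blocks have been kept and $U\neq\emptyset$, then $i<k$ and $U$ is covered by at most $k-i$ available sets.

Suppose first that the word ends with $U=\emptyset$. Applying (∗) just before the last block shows that at most $k$ blocks are kept, so $|\mathcal S'|\le qk$.

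Otherwise exactly $t$ blocks are kept, and $j=k-t\ge1$. By (∗) and (2), each of the $q$ steps of the $(i+1)$-st kept block multiplies $|U|$ by at most $1-1/(k-i)$. So, when step 3 begins,
$$|U|\le n\prod_{i=0}^{t-1}\left(\frac{k-i-1}{k-i}\right)^{q}=\frac{n}{(1+t/j)^q}\le\frac{nj}{2qt}\le\frac{p+1}2\,j.\tag{3}$$
The middle inequality holds because $(1+x)^q\ge(1+qx/2)^2\ge2qx$ for $x\ge0$ and $q\ge2$. By (∗) and Lemma 1, step 3 adds at most $qj$ sets. Thus $|\mathcal S'|\le qt+qj=qk$.

It remains to count the words. Put $z=\alpha^{-q(p+1)}<1$, so that (1) reads $1+z=\alpha^q$. For each length $\ell\le\lceil m/q\rceil$, the number of words is
$$\sum_{i\le t}\binom{\ell}{i}\le z^{-t}(1+z)^\ell=\alpha^{q(p+1)t+q\ell}\le\alpha^{d+q(p+2)}=O(\alpha^d).\tag{4}$$
The words form a prefix-closed family, so they can be listed depth first in polynomial space. Each run takes polynomial time. ∎

This proves Theorem 1 for $q\ge2$. To close the section, we record what the same proof gives with sharper constants. Define $r$ by $h(r)=q$, and set $\lambda=r\,(q/(q-1))^{q-1}$.

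**Proposition 2.** *For every fixed integer $q\ge2$ and $t=\lceil n/(q\lambda)\rceil$, Algorithm `GSC`$(t)$ returns a $q$-approximation in time $O^*(\beta^d)$ and polynomial space, where $\beta>1$ satisfies $\beta^{q\lambda}(\beta^q-1)=1$. Moreover, $\beta<\alpha$.*

*Proof.* The inequality of arithmetic and geometric means, applied to $x$ and $q-1$ copies of $1/(q-1)$, gives $(1+x)^q\ge(\lambda/r)\,qx$. Using this in (3) yields $|U|\le nrj/(q\lambda t)\le rj$. By Lemma 1, step 3 again adds at most $qj$ sets. The count (4) holds with $\lambda$ and $\beta$ in place of $p+1$ and $\alpha$.

By Lemma 1 and its proof, $r\ge(p+1)/2$, with strict inequality for $q=2$. By Bernoulli's inequality, $\lambda/r\ge2$, with strict inequality for $q\ge3$. Hence $\lambda>p+1$. Since $\alpha^{q(p+1)}(\alpha^q-1)=1$, it follows that $\beta<\alpha$. ∎

Table 1 compares the two bases.

| Ratio $q$ | 2 | 3 | 4 | 5 | 6 | 7 |
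|---|---|---|---|---|---|---|
| $p+1$ | 7 | 19 | 51 | 137 | 373 | 1015 |
| $\lambda$ | 7.33 | 24.3 | 71.5 | 202 | 562 | 1551 |
| $\alpha$ | 1.110 | 1.038 | 1.014 | 1.0053 | 1.0020 | 1.0007 |
| $\beta$ | 1.107 | 1.032 | 1.011 | 1.0039 | 1.0014 | 1.0005 |

Table 1: Rounded values of the constants in Propositions 1 and 2.

## 3 Exact computation

For $q=1$ we have $p=2$, and (1) becomes $\alpha^4=\alpha^3+1$. We use the standard take-or-delete branching, as in [7], in a form that needs no matching algorithm.

Define the *cost* of a subfamily as its size plus the number of elements it leaves uncovered. The cost of a cover is its size. Conversely, adding one set for each uncovered element turns any subfamily into a cover of size at most its cost. So it suffices to find a subfamily of minimum cost. The following recursive algorithm `ESC` does this for any indexed family, whether or not it covers the ground set:

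1. delete all sets with at most one element;
2. if the remaining sets are pairwise disjoint, return all of them;
3. otherwise choose two intersecting members $S,R$ with $|S|\ge|R|$, and return the cheaper outcome of two branches: either delete $S$, or move $S$ to the solution and remove its elements from the ground set and from the other sets.

**Proposition 3.** *Algorithm `ESC` finds a subfamily of minimum cost in time $O^*(\alpha^d)$ and polynomial space, where $\alpha>1$ satisfies $\alpha^4=\alpha^3+1$.*

*Proof.* Dropping a set with at most one element never raises the cost, which justifies step 1. Among pairwise disjoint sets of size at least 2, adding a set always lowers the cost, which justifies step 2. Step 3 is exhaustive.

Measure $d$ after step 1. The first branch lowers $d$ by at least 1, and the second lowers it by at least 4. The latter is clear if $|S|\ge3$. If $|S|=|R|=2$, then $S$ and its two elements disappear, and so does $R$, which is left with at most one element. Since $\alpha^{d-1}+\alpha^{d-4}=\alpha^d$, induction shows that the search tree has at most $\alpha^d$ leaves. Its depth is at most $d$. ∎

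Propositions 1 and 3 together prove Theorem 1 for every integer $q\ge1$.
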